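# The Network Average Needs Almost No Communication: Dynamic Regret for Slowly Drifting Strongly Convex Losses with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed online algorithms are often judged by the dynamic regret of the average of the agents' decisions. This paper studies what compression and bandit feedback cost in that metric. We consider $n$ agents with smooth losses on $\mathbb R^m$ whose mean is $\mu$-strongly convex, whose Hessians are $M$-Lipschitz, and whose gradients change by at most $p$ per round. Links carry $b$ bits per round. The agents know the graph and the problem parameters, and may place noiseless queries away from their decisions.

As $p\to0$, the minimax regret per round is $(1+o(1))p^2/(2\mu)$ with one gradient per round, and $\Theta((1+m^2/n)p^2/\mu)$ with two function values per round. This holds on every connected graph and for arbitrary heterogeneity, even at the vanishing rate $b=p^\gamma$ with $\gamma<1/3$. It fails for $\gamma>1/3$.

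On paths and cycles of diameter $D$, with $b\le m$ for gradients or $b\le1$ for function values, the network adds a term
$$\frac{p^2}{\mu}\Big(D+\frac mb\Big)^2\min\Big\{1,\frac{Mp}{\mu^2}\Big(D+\frac{m^2}b\Big)\Big\},$$
and the resulting bound is tight up to logarithmic and condition-number factors. The regret of the worst individual agent has the order of the same expression without the minimum.

**Index Terms**—Distributed online optimization, dynamic regret, communication compression, bandit feedback, minimax lower bounds

## I. Introduction

In distributed online convex optimization, a network of agents follows the minimizer of a sum of private losses that change over time. Dynamic regret measures how well it does so. It has been bounded for mirror descent [3] and for gradient tracking [2], both with exact messages and gradients.

Later work restricts the messages and the feedback. Zhu, Shi, Xu, Cao and Chen [1] combine compressed gradient tracking with a gradient estimate built from two function values. For smooth, strongly convex problems, they bound the dynamic regret of the network average by squared gradient variations, squared minimizer movements, smoothing errors and a cumulative heterogeneity term. The prefactor depends on the graph and the compressor. Yao, Xie and Li [4] treat finite data rates with function-value feedback. Related results include gradient-variation bounds for a single bandit learner [7], a linear speedup for static bandit regret [8], and centralized tracking lower bounds [9].

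These results do not say whether the penalties in [1] are necessary. The matching bounds for compressed communication in [5], [6] concern the static regret of an individual agent. Such lower bounds rest on one agent's ignorance of the solution. They do not apply to the network average, which can be accurate when no agent is.

**TABLE I.** Comparison with related results. The last three rows give regret per round. They omit logarithmic and condition-number factors on the terms containing $\tau_1=D+m/b$, and use $\theta^2=\min\{1,Mp(D+m^2/b)/\mu^2\}$.

| Reference | Feedback | Regret type | Bound |
|---|---|---|---|
| [1] | Two values | Dynamic, average | Variation and heterogeneity terms, times a network factor |
| [4] | Function values | Dynamic, individual | $\sqrt T(1+\text{path length})+\text{gradient variation}$ |
| [5], [6] | Gradient | Static, individual | Tight in spectral gap and compression ratio, up to logarithms |
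| This paper | Gradient | Dynamic, average | $(1+\tau_1^2\theta^2)p^2/\mu$ |
| This paper | Two values | Dynamic, average | $(1+m^2/n+\tau_1^2\theta^2)p^2/\mu$ |
| This paper | Either | Dynamic, individual | $\tau_1^2p^2/\mu$ |

In the model of Section II, the contributions are as follows.

- We propose Online Compressed Newton Tracking (**OCNT**). With Lipschitz Hessians, the graph and the bit rate enter its network-average regret only at third order in the drift $p$, up to logarithms. Heterogeneity does not enter at all. Bandit feedback multiplies the leading term by $O(1+m^2/n)$, which is a constant once $n\ge m^2$.
- We prove lower bounds for the network average that hold for all randomized interactive protocols. They match the leading term on every graph. On paths and cycles they match the whole bound, up to logarithmic and condition-number factors.
- We compare the two regrets. With Lipschitz Hessians, the average retains regret $O(p^2)$ per round down to a bit rate of about $p^{1/3}$. The worst agent loses it at any rate $p^\gamma$ with $\gamma>0$. Without the Hessian assumption, the two regrets agree on paths and cycles up to logarithmic and condition-number factors.

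Several ingredients have precedents. Averaging cancels first-order errors in one-shot distributed estimation [10]. Newton corrections are standard in time-varying optimization [11], and compressed or stale Hessians appear in [12], [13]. Our control variate has the form used in [19]. Reusing a random sample in consecutive steps is the idea behind recursive variance reduction [14], [4]. Modular summation is used in [15]. The lower bounds use the distance argument of [16] and two-party communication arguments in the spirit of [17], [18].

Section II states the model and introduces the gradient-free estimator. Section III presents the algorithm and the regret bounds, and Section IV concludes. The longer proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The $j$th coordinate of $g$ is $[g]_j$, and $\mathbf e_j$ is the $j$th basis vector. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

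## II. Preliminaries

### A. Problem Formulation

There are $n\ge2$ agents on a connected undirected graph of diameter $D$. Agent $i$ has losses $f_{i,t}:\mathbb R^m\to\mathbb R$ for $t\ge1$, fixed in advance. Let $f_t=\frac1n\sum_if_{i,t}$, with minimizer $x_t^\star$.

**Assumption 1.** Each $f_{i,t}$ is convex and $L$-smooth, and each $f_t$ is $\mu$-strongly convex, where $\kappa=L/\mu\ge2$. Moreover, $\|\nabla f_1(0)\|\le G_0$.

**Assumption 2.** The gradient variation of [1],
$$p_t=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|,$$
satisfies $p_t\le p$ for all $t$, where $p>0$.

**Assumption 3.** Each $\nabla^2f_{i,t}$ is $M$-Lipschitz, where $M\in(0,\infty]$. The value $M=\infty$ means that nothing is assumed about second derivatives.

Regularized logistic losses with bounded features have $M<\infty$. No bound is placed on the heterogeneity $\|\nabla f_{i,t}(x_t^\star)\|$.

In round $t$, agent $i$ outputs a decision $x_{i,t}$, then queries $f_{i,t}$, and then sends messages. There are two kinds of feedback.

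- **Option I:** two exact function values.
- **Option II:** one exact gradient.

The agents know the graph and $\mu,L,M,p,G_0$. They choose their query points freely, whereas the algorithms of [1] query at or around the decision itself. The estimator called one-point in [1] uses two evaluations, as in Option I.

**Definition 1.** With $\bar x_t=\frac1n\sum_ix_{i,t}$, the network-average and individual dynamic regrets are
$$R_T=\sum_{t=1}^T\mathbb E[f_t(\bar x_t)-f_t(x_t^\star)],\qquad R_T^{\rm ind}=\max_i\sum_{t=1}^T\mathbb E[f_t(x_{i,t})-f_t(x_t^\star)].$$
The minimax regret per round is
$$\rho=\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\ \sup_{\text{losses}}R_T/T,$$
where the losses satisfy Assumptions 1–3. The quantity $\rho^{\rm ind}$ is defined likewise.

The theorems of [1] concern $R_T$. Convexity gives $\rho\le\rho^{\rm ind}$.

### B. Compression Model

Messages are bit strings, and different neighbors may receive different messages. The algorithm fixes all message lengths in advance. In any $\ell$ consecutive rounds, each link may carry at most $b\ell+2$ bits in each direction. The rate $b>0$ may be much smaller than one.

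Put
$$(q,\Gamma)=\begin{cases}(m,\ 1+m^2/n)&\text{under Option I},\\(1,\ 1)&\text{under Option II}.\end{cases}$$
We assume $b\le m/q$ throughout. An algorithm can always leave extra bandwidth unused. Define
$$\tau_1=D+\frac mb,\qquad\tau_2=D+\frac{m^2}b,\qquad\beta=\frac{M\tau_2p}{\mu^2},\qquad\theta=\min\{1,\sqrt\beta\},$$
$$\Lambda=\log_2\Big(nm\kappa\Big(2+\frac{G_0}p+\frac L{\sqrt{Mp}}\Big)\Big).$$
Up to logarithms, $\tau_1$ and $\tau_2$ are the times needed to sum a vector and a matrix over a spanning tree. Note that $q\le\tau_1$ and $qm\le\tau_2$.

### C. Random Gradient-Free Tracking

An agent that reads one gradient coordinate per round holds information that is about $m$ rounds old. This lag is a bias, so averaging over agents does not remove it. The following estimator turns the lag into zero-mean noise.

Let $g_0,g_1,\ldots\in\mathbb R^m$ be a fixed sequence. Draw $\varphi$ uniformly from $\{0,\dots,2m-1\}$. At step $s$, read coordinate $1+(\lfloor(s+\varphi)/2\rfloor\bmod m)$ of $g_s$.

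Fix $S\ge2m$ and a coordinate $j$. Exactly one $l\in\{0,\dots,2m-1\}$ makes $s=S-2m+l$ satisfy $s+\varphi\equiv2(j-1)\pmod{2m}$. Coordinate $j$ was then read at both steps $s$ and $s+1$. Set
$$[\hat g_S]_j=(l+1)[g_{s+1}]_j-l[g_s]_j.\tag{1}$$

**Lemma 1.** Let $d_l=\|g_{S-2m+l+1}-g_{S-2m+l}\|$ for $0\le l<2m$. Then
$$\mathbb E\hat g_S=g_S,\qquad\mathbb E\|\hat g_S-g_S\|^2\le8m\sum_ld_l^2,\qquad\|\hat g_S-g_S\|\le2m^{3/2}\max_ld_l.$$

*Proof.* Put $v_l=(l+1)g_{S-2m+l+1}-lg_{S-2m+l}$. For each coordinate, $l$ is uniform. The sum $\sum_lv_l$ telescopes to $2mg_S$, which proves unbiasedness.

Summing over coordinates gives $\mathbb E\|\hat g_S-g_S\|^2=\frac1{2m}\sum_l\|v_l-g_S\|^2$. Also,
$$\|v_l-g_S\|\le ld_l+\sum_{l'>l}d_{l'}.$$
The square of the right side is at most $8m^2d_l^2+4m\sum_{l'}d_{l'}^2$, which proves the second claim. The right side is also at most $2m\max_ld_l$. This bounds each coordinate of the error and proves the third claim. ∎

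## III. Online Compressed Newton Tracking

### A. Algorithm Description

The agents communicate only to maintain a common point $z$, called the anchor, and a common Hessian estimate $H$. Both are stale. The Newton point $z-H^{-1}\nabla f_t(z)$, however, is affine in the current local gradients. Each agent can apply its own share of the correction at once, and the average of the decisions contains the whole correction.

Algorithm 1 sums integer vectors. Its word length $w$ is the least integer with
$$2^{w-1}>nm\big(G_0/p+L/\sqrt{Mp}+6\kappa+K+2\big),$$
where $K$ is the scheduling parameter of Algorithm 2.

> **Algorithm 1: Compressed Summation Subroutine**
>
> *Input:* a vector in $\mathbb Z^k$ at each agent, and a fixed breadth-first spanning tree.
>
> 1. Write each entry modulo $2^w$, least significant bit first.
> 2. Each non-root agent at depth $h$ sends bit $j$ of its subtree sum to its parent in round $D-h+\lceil2j/b\rceil$ of the call.
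> 3. Each agent at depth $h$ sends bit $j$ of the total to its children in round $D+\lceil2kw/b\rceil+h+\lceil2j/b\rceil$.
> 4. Decode each entry of the total in $[-2^{w-1},2^{w-1})$.

Bit $j$ of a sum depends only on bits up to $j$ of the summands, so step 2 is feasible. A call takes at most $T_{\rm sum}(k)=2(D+\lceil2kw/b\rceil)$ rounds. It is exact whenever the entries of the *total* have magnitude below $2^{w-1}$, however large the summands are. A sequence of non-overlapping calls sends at most $b\ell/2+1$ bits per link direction in $\ell$ rounds. Two such sequences can therefore run together.

Let $K\ge4$ be an integer, with $K=4$ under Option I. Let $N$ be the least multiple of $K$ that is at least $3Kq+T_{\rm sum}(m)$. Let $N'$ be the least multiple of $N$ that is at least $8Kqm+T_{\rm sum}(m^2)$. With $C$ depending only on $K$,
$$N\le C\Lambda\tau_1,\qquad N'\le C\Lambda\tau_2.\tag{2}$$

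*Epoch* $k\ge0$ consists of rounds $kN+1,\dots,(k+1)N$. *Long epochs* are defined likewise with $N'$. Under Option I, a gradient coordinate is read by a forward difference with step $\nu=p\theta/(2Lm^{3/2})$. Its error is at most $L\nu/2$.

> **Algorithm 2: OCNT (Option I/II)**
>
> *Initialization:* $z_0=z_1=0$, and $H_t=LI$ in the first long epoch. Under Option I, the agents draw independent offsets $\varphi_i$. All decisions in epoch $0$ are $0$.
>
> **(1) Anchor step** (queries in rounds $t\equiv1\bmod K$). In the first $q$ such rounds of epoch $k-1$, agent $i$ reads its gradient at $z_k$. It rounds the entries to the nearest multiples of $Np/\sqrt m$, obtaining $a_{i,k}$. Algorithm 1 delivers the mean $\bar a_k$ within that epoch. Set $z_{k+1}=z_k-\bar a_k/L$.
>
> **(2) Curvature step** (queries in rounds $t\equiv2\bmod K$). In each long epoch, agent $i$ measures its Hessian as described below, at the anchor of the epoch in which the long epoch begins. It rounds the entries to the nearest multiples of $\sqrt{Mp}/m$. Algorithm 1 delivers the mean. Symmetrize the mean and clip its eigenvalues to $[\mu,L]$. The result is $H_t$ throughout the next long epoch. If $M=\infty$, omit this step and keep $H_t=LI$.
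>
> **(3) Local gradient step** (all other rounds).
>
> *Option I.* During epochs $k-1$ and $k$, run estimator (1) on the gradients at $z_k$. Use rounds $t\equiv3\bmod4$ if $k$ is odd, and $t\equiv0\bmod4$ if $k$ is even.
>
> *Option II.* In round $t$, query the gradient at the anchor of the epoch containing $t+1$.
>
> For $t$ in epoch $k$, let $\hat g_{i,t}$ be the latest estimate at $z_k$ that this step obtained before round $t$.
>
> **(4) Decision.** For $t$ in epoch $k\ge1$,
> $$y_{i,t}=\bar a_k+\hat g_{i,t}-a_{i,k},\qquad x_{i,t}=z_k-H_t^{-1}y_{i,t}.$$

To measure a Hessian at $z$, let $m'$ be the least power of two with $m'\ge m$, and pad matrices with zeros to size $m'\times m'$. The *cells* are the entries in column-major order under Option I, and the columns under Option II. Their number $J\le4qm$ is a power of two.

Each cell in turn receives two consecutive curvature rounds $s$ and $s+K$, which stay idle for padding cells. With $r=\sqrt{p/M}$, entry $(l,j)$ and column $j$ are estimated, respectively, by
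$$\frac{f_{i,s+K}(z+r\mathbf e_j+r\mathbf e_l)-f_{i,s+K}(z+r\mathbf e_j)-f_{i,s}(z+r\mathbf e_l)+f_{i,s}(z)}{r^2},\qquad\frac{\nabla f_{i,s+K}(z+r\mathbf e_j)-\nabla f_{i,s}(z)}r.\tag{3}$$

### B. Dynamic Regret Analysis

Set $p_u=0$ for $u\le0$. Under Option I, define $\epsilon_t\ge0$ by
$$\epsilon_t^2=4\sum_{u=t-4}^{t-1}p_u^2+\frac{32m}n\sum_{u=t-8m-4}^{t-1}p_u^2.$$
Under Option II, define
$$\epsilon_t=\begin{cases}p_{t-1}+p_{t-2}&t\equiv2\pmod K,\\p_{t-1}+p_{t-2}+p_{t-3}&t\equiv3\pmod K,\\p_{t-1}&\text{otherwise}.\end{cases}$$
In both cases $\sum_{t\le T}\epsilon_t^2\le C\Gamma\sum_{t<T}p_t^2$.

**Lemma 2.** Let Assumptions 1–3 hold. There is a time $t_0$, depending only on the parameters, such that for $t>t_0$ and every $i$,
$$\|\nabla f_t(\bar x_t)\|_{L^2}\le\epsilon_t+C\kappa^2\Lambda^2\tau_1\theta p,\qquad\|\nabla f_t(x_{i,t})\|_{L^2}\le C\kappa^2\Lambda\tau_1p.$$
Here $C$ depends only on $K$. For $t\le t_0$, both norms are bounded in terms of the parameters alone.

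*Proof.* See the Appendix.

**Theorem 1.** Let Assumptions 1–3 hold and let $b\le m/q$. On every connected graph, OCNT with $K=4$ satisfies
$$R_T\le C_0+\frac{C\Gamma}\mu\sum_{t<T}p_t^2+C\kappa^4\Lambda^4\tau_1^2\theta^2\frac{p^2T}\mu,\qquad R_T^{\rm ind}\le C_0+C\kappa^4\Lambda^2\tau_1^2\frac{p^2T}\mu.$$
The constant $C_0$ depends on the parameters, but not on $T$ or on the losses.

*Proof.* Strong convexity gives $f_t(x)-f_t(x_t^\star)\le\|\nabla f_t(x)\|^2/(2\mu)$. Apply Lemma 2 and sum over $t$. ∎

For the converse, a *$(\chi,\Delta)$-cut* is a partition of the agents into two sides, joined by at most $\chi$ edges, such that each side has at least $n/4$ agents at distance at least $\Delta$ from the other side. Here $\Delta\ge1$ is an integer.

Bisecting any graph gives a $(\chi,1)$-cut for some $\chi$. Call a graph *narrow* if it has a $(2,\Delta)$-cut with $\Delta\ge D/8$. Paths, cycles, and two equal cliques joined by an edge are narrow.

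**Theorem 2.** The following bounds hold under Assumptions 1–3, even for algorithms with shared randomness.

(a) On every graph, and even with unlimited communication,
$$\rho\ge\frac{p^2}{2\mu}\qquad\text{and}\qquad\rho\ge c\,\Gamma\frac{p^2}\mu.$$

(b) Suppose the graph has a $(\chi,\Delta)$-cut. Put $\tau_1'=\Delta+m/b$ and $\tau_2'=\Delta+m^2/b$. Even if each agent sees its whole loss function after deciding,
$$\rho\ge c_\chi\frac{(\tau_1'p)^2}\mu\min\Big\{1,\frac{M\tau_2'p}{\mu^2}\Big\},\qquad\rho^{\rm ind}\ge c_\chi\frac{(\tau_1'p)^2}\mu,$$
where $c_\chi>0$ depends only on $\chi$. The second bound holds already for quadratic losses with a known common Hessian.

*Proof.* See the Appendix.

**Theorem 3.** Let Assumptions 1–3 hold.

(a) On narrow graphs, for $b\le m/q$,
$$c\,(\Gamma+\tau_1^2\theta^2)\le\frac{\mu\rho}{p^2}\le C(\Gamma+\kappa^4\Lambda^4\tau_1^2\theta^2),\qquad c\,\tau_1^2\le\frac{\mu\rho^{\rm ind}}{p^2}\le C\kappa^4\Lambda^2\tau_1^2.$$

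(b) Fix any connected graph, $m,\mu,L,G_0$, and $M<\infty$. Let $p\to0$ with $b=p^\gamma$, where $\gamma\ge0$.

- If $\gamma<1/3$, then $\rho/p^2\to1/(2\mu)$ under Option II. Under Option I, eventually $c(1+m^2/n)\le\mu\rho/p^2\le C(1+m^2/n)$.
- If $\gamma>1/3$, then $\rho/p^2\to\infty$.
- If $\gamma>0$, then $\rho^{\rm ind}/p^2\to\infty$.

*Proof.* Part (a) combines Theorems 1 and 2.

In (b), $\Lambda=O(\log(1/p))$ and $\tau_1^2\theta^2=O(p^{1-3\gamma})$. For $\gamma<1/3$, the network term of Theorem 1 is therefore $o(p^2)$ per round. With Theorem 2(a), this proves the claim for Option I.

Under Option II, the mean of $\epsilon_t^2$ over $K$ consecutive rounds is at most $(1+11/K)p^2$. Lemma 2 gives $\limsup_{p\to0}\rho/p^2\le(1+11/K)/(2\mu)$ for every $K\ge4$. Let $K\to\infty$ and use Theorem 2(a).

Finally, apply Theorem 2(b) to a bisection. Up to factors independent of $p$, it bounds $\rho/p^2$ below by $\min\{p^{-2\gamma},p^{1-3\gamma}\}$, and $\rho^{\rm ind}/p^2$ below by $p^{-2\gamma}$. ∎

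**Remark 1.** The bound $p^2/(2\mu)$ also applies to a central learner that knows every past loss. Under Option II, the network asymptotically equals that learner, including the constant. The drift needed is small: the network term of Theorem 1 falls below the leading term when $Mp/\mu^2\le\Gamma/(\kappa^4\Lambda^4\tau_1^2\tau_2)$.

**Remark 2.** The third-order term comes from a product of two unknowns. Gradient changes of size $\tau_1p$ have not yet crossed the network, and neither have Hessian changes of size $\sqrt{M\tau_2p}$. An average of decisions can reproduce any sum of local effects. It cannot reproduce the product of effects known on opposite sides of a cut.

**Remark 3.** Disagreement is necessary. On narrow graphs, the quadratic instance of Theorem 2(b) keeps some agent at root-mean-square distance at least $c\tau_1p/\mu$ from $x_t^\star$. If $\bar x_t$ is much closer, that agent is comparably far from $\bar x_t$. Thus, in this model, the leading term of Theorem 1 cannot come from a bound that also controls the consensus error at the same order, as the analysis in [1] does.

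## IV. Conclusions

For slowly drifting strongly convex losses with Lipschitz Hessians, the minimax network-average regret is insensitive, to leading order, to the graph, the bit rate and the heterogeneity. This is useful when the average is what gets implemented, as with the total output of a fleet of devices. When each agent acts on its own decision, a small network-average regret can conceal a much larger individual one.

The factor $\kappa^4\Lambda^4$ between the bounds on the network term remains open. So do that term's exact form on graphs that are not narrow, noisy feedback, and queries restricted to the decisions themselves.

## Appendix

### SOME BASIC LEMMAS

The first lemma is a form of Landau's interpolation inequality.

**Lemma 3.** If $M<\infty$, then $\|\nabla^2f_{i,t}(x)-\nabla^2f_{i,s}(x)\|\le3\sqrt{M|t-s|p}$.

*Proof.* Let $F=f_{i,t}-f_{i,s}$. Then $\|\nabla F\|\le|t-s|p$, and $\nabla^2F$ is $2M$-Lipschitz. For a unit vector $u$ and $h>0$, Taylor's formula for $\nabla F(x+hu)$ gives
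$$\|\nabla^2F(x)u\|\le2|t-s|p/h+Mh.$$
Optimize over $h$. ∎

**Lemma 4.** If $f$ is $L$-smooth and $\mu$-strongly convex, and $z^+=z-\nabla f(z)/L$, then $\|\nabla f(z^+)\|\le(1-1/\kappa)\|\nabla f(z)\|$.

*Proof.* The map $\Phi(x)=Lx-\nabla f(x)$ is the gradient of a convex $(L-\mu)$-smooth function, so it is $(L-\mu)$-Lipschitz. Moreover, $\nabla f(z^+)=\Phi(z)-\Phi(z^+)$. ∎

### AUXILIARY RESULTS

In this part and the next, $C$ may depend on $K$.

**Lemma 5.** Every anchor sum is decoded correctly. For $t$ in epoch $k\ge1$,
$$\|a_{i,k}-\nabla f_{i,t}(z_k)\|\le3Np,\qquad\|\nabla f_t(z_k)\|\le(1-1/\kappa)^{k-1}G_0+(4\kappa+1)Np.$$

*Proof.* Let $P_u$ project onto the coordinates read by round $u$. Without differencing and rounding errors, the measured vector differs from $\nabla f_{i,t}(z_k)$ by
$$\sum_uP_u\big(\nabla f_{i,u+1}(z_k)-\nabla f_{i,u}(z_k)\big),$$
a sum of at most $2N$ terms of norm at most $p$. Differencing adds at most $\sqrt mL\nu/2\le p/4$, and rounding adds at most $Np/2$. This proves the first bound.

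Let $U_k=\|\nabla f_{kN+1}(z_k)\|$. We show by induction that $U_k\le(1-1/\kappa)^{k-1}G_0+4\kappa Np$. This holds for $k=1$, since $U_1\le G_0+Np$.

If it holds for $k$, then $\|\bar a_k\|\le G_0+6\kappa Np$. The integer total then has entries of magnitude at most $n\sqrt m(G_0/p+6\kappa)<2^{w-1}$, so it is decoded correctly. Lemma 4, smoothness and the first bound give
$$U_{k+1}\le(1-1/\kappa)U_k+3Np+Np.$$
This closes the induction. Drift within the epoch adds at most $Np$. ∎

**Lemma 6.** Let $M<\infty$. Every curvature sum is decoded correctly. If a measurement at $z$ begins in round $s_0$, the resulting matrix $H$ satisfies
$$\|H-\nabla^2f_{s_0}(z)\|\le C\Lambda\sqrt{Mqmp}.$$

*Proof.* Fix an agent $i$. Cell $j\in\{0,\dots,J-1\}$ starts in round $s_j=s_0+2Kj$. Write $Q_j=\nabla^2f_{i,s_j}(z)$.

Replacing $f_{i,s+K}$ by $f_{i,s}$ changes either quotient in (3) by at most $Kp/r$. The resulting finite difference has error at most $Mr$. Hence each estimated cell is within $(K+1)\sqrt{Mp}$ of the same cell of $Q_j$. Together these errors have Frobenius norm at most $(K+1)\sqrt{JMp}$.

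The cells refer to different times, which we handle by dyadic chaining. Let $B^{(l)}$ be the matrix whose cell $j$ is taken from $Q_{2^l\lfloor j/2^l\rfloor}$. Then $B^{(0)}$ is the matrix just estimated, and $B^{(\log_2J)}=Q_0$.

The aligned runs of $2^l$ cells form a grid of $J/2^l$ submatrices. On each of them, $B^{(l)}-B^{(l+1)}$ is a submatrix of the difference of two Hessians at most $2^{l+1}K$ rounds apart. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. By Lemma 3,
$$\|B^{(l)}-B^{(l+1)}\|^2\le\frac J{2^l}\cdot9M2^{l+1}Kp=18KJMp.$$
Sum the norms over $l$ and add the rounding error, which is at most $\sqrt{Mp}/2$. Since $J\le4qm$, the rounded local matrix is within $C\Lambda\sqrt{Mqmp}$ of $Q_0$.

Hessian entries have magnitude at most $L$. The integer total therefore has entries of magnitude at most $nm(L/\sqrt{Mp}+K+2)<2^{w-1}$, and is decoded correctly.

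Averaging and symmetrizing do not increase the error. The spectrum of $\nabla^2f_{s_0}(z)$ lies in $[\mu,L]$, so by Weyl's inequality clipping at most doubles the error. ∎

### PROOF OF LEMMA 2

Let $t$ lie in epoch $k\ge1$. Put $\bar g_t=\frac1n\sum_i\hat g_{i,t}$ and $\zeta_t=\bar g_t-\nabla f_t(z_k)$. The terms $\bar a_k-a_{i,k}$ sum to zero, so
$$\bar x_t=z_k-H_t^{-1}\bar g_t.\tag{4}$$

**Step 1: The local estimates.** We claim that
$$\|\zeta_t\|_{L^2}\le\epsilon_t+\theta p,\qquad\|\hat g_{i,t}-\nabla f_{i,t}(z_k)\|_{L^2}\le Cqp,\qquad\|\zeta_t\|\le Cq\sqrt m\,p\ \text{ surely}.\tag{5}$$
Under Option II, the latest gradient is two rounds old if $t\equiv2$, three rounds old if $t\equiv3$, and one round old otherwise. This gives (5).

Under Option I, the anchors are deterministic because step (1) of Algorithm 2 does not use the offsets. The estimator has made at least $N/4\ge2m+1$ readings. So Lemma 1 applies to each agent's gradients at $z_k$, sampled every four rounds, and the agents' errors are independent.

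With exact coordinates, the mean of these errors has expectation zero and second moment at most $\frac{32m}n\sum_{u=t-8m-4}^{t-1}p_u^2$. The last reading is at most four rounds old. This adds a deterministic error of squared norm at most $4\sum_{u=t-4}^{t-1}p_u^2$. Forward differences change each estimate by at most $\sqrt m\cdot4m\cdot L\nu/2=\theta p$. This proves the first bound in (5). The other two follow in the same way from the last two bounds of Lemma 1.

**Step 2: The linearization error.** Choose $k_0\ge1$ with $(1-1/\kappa)^{k_0-1}G_0\le Np$, and set $t_0=k_0N+2N'$. By Lemma 5, $\|\nabla f_u(z_k)\|\le5\kappa Np$ whenever $u$ lies in an epoch $k\ge k_0$. For $t>t_0$, we show that
$$\|\nabla f_t(\bar x_t)-\nabla f_t(z_k)-H_t(\bar x_t-z_k)\|\le C\kappa\Lambda\theta\|\bar g_t\|.\tag{6}$$
By (4), $\|\bar x_t-z_k\|\le\|\bar g_t\|/\mu$. The left side of (6) is thus at most $2\kappa\|\bar g_t\|$. This settles the case $\beta\ge1$, which includes $M=\infty$.

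Let $\beta<1$. The measurement that produced $H_t$ began at most $2N'$ rounds earlier, at an anchor $z'$ of index at least $k_0$. Hence $\|\nabla f_t(z')\|\le5\kappa Np+2N'p$. For $x$ on the segment from $z_k$ to $\bar x_t$, strong convexity, the sure bound in (5) and $qm\le N'$ give
$$\|x-z'\|\le\frac{\|\bar g_t\|+\|\nabla f_t(z_k)\|+\|\nabla f_t(z')\|}\mu\le\frac{C\kappa N'p}\mu.$$
Lemmas 3 and 6, together with (2), now yield
$$\|\nabla^2f_t(x)-H_t\|\le C\Lambda\sqrt{Mqmp}+3\sqrt{2MN'p}+\frac{C\kappa MN'p}\mu\le C\mu\Lambda(\sqrt\beta+\kappa\beta).$$
This is at most $C\mu\kappa\Lambda\theta$. Integrating along the segment proves (6).

**Step 3: Conclusion.** By (4), $\nabla f_t(z_k)+H_t(\bar x_t-z_k)=-\zeta_t$. Hence (6) gives
$$\|\nabla f_t(\bar x_t)\|\le\|\zeta_t\|+C\kappa\Lambda\theta\|\bar g_t\|.$$
Also $\|\bar g_t\|_{L^2}\le5\kappa Np+Cqp\le C\kappa\Lambda\tau_1p$. With (5), this proves the bound for the average.

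Lemma 5 and (5) give $\|y_{i,t}\|_{L^2}\le C\kappa Np$. Smoothness gives $\|\nabla f_t(x_{i,t})\|\le\|\nabla f_t(z_k)\|+\kappa\|y_{i,t}\|$, which proves the individual bound.

For $t\le t_0$, the same calculation with the $G_0$ term of Lemma 5 bounds both norms by $C\kappa(G_0+\kappa Np)$. This bound also covers epoch $0$. ∎

### PROOF OF THEOREM 2

It suffices to bound the expected regret for a random sequence of admissible losses, drawn independently of the algorithm's coins. Every construction below has $\nabla f_1(0)=0$.

A *tent of half-width $\ell$* is a sequence $\omega_t$ that rises linearly from $0$ to $1$ in $\ell$ rounds and returns to $0$ in $\ell$ more. At least half of its $2\ell$ rounds have $\omega_t\ge1/2$.

**Part (a).** Give all agents the loss $\frac\mu2\|x\|^2-S_t[x]_1$, where $S_1=0$ and $S_t$ has independent uniform $\pm p$ increments. The decisions in round $t\ge2$ are independent of the latest increment. Their expected regret is therefore at least $\frac\mu2(p/\mu)^2$. This proves the first bound, and also the second under Option II or when $m<8$.

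Under Option I with $m\ge8$, let $\ell=\lfloor m/8\rfloor$ and use consecutive tents of half-width $\ell$. For each tent draw independent uniform unit vectors $\xi_1,\dots,\xi_n$, and set
$$f_{i,t}(x)=\frac\mu2\|x\|^2-\omega_t\ell p\langle\xi_i,x\rangle.$$
Let a query at $x$ reveal $\langle\xi_i,x\rangle$ to every agent. Each agent makes at most $4\ell\le m/2$ queries during a tent. Let $P_i$ project onto the orthogonal complement of agent $i$'s query points so far in that tent.

Condition on the coins, the other tents' vectors and all answers so far. By induction on the queries, the vectors $P_i\xi_i$ are independent, and each is uniform on a centered sphere in the range of $P_i$. A query in a new direction removes, in expectation, a fraction $1/\operatorname{rank}P_i$ of $\|P_i\xi_i\|^2$. Thus $\|P_i\xi_i\|^2/\operatorname{rank}P_i$ is a martingale starting at $1/m$, and $\mathbb E\|P_i\xi_i\|^2\ge1/2$.

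The minimizer is $x_t^\star=\frac{\omega_t\ell p}{\mu n}\sum_i\xi_i$. When $\omega_t\ge1/2$, its expected conditional variance is at least $\ell^2p^2/(8\mu^2n)$. Hence $\rho\ge\ell^2p^2/(32\mu n)$. Together with the first bound, this proves (a).

**Part (b).** Constants may now depend on $\chi$. Put $d=\Delta-1$. If $d+m/b<8$, then $\tau_1'<9$, and the random-walk instance of part (a) proves both claims.

Otherwise, let $\ell_1=\lfloor(d+m/b)/8\rfloor$. Let $\ell_2$ be the largest multiple of $2\ell_1$ not exceeding $(d+m^2/b)/2$. Then
$$\ell_1\ge\tau_1'/32,\qquad\ell_2\ge\tau_2'/8,\qquad\ell_2\ge2\ell_1.$$
Call the two sides left and right. Let $\mathcal A$ and $\mathcal B$ be the left and right agents at distance at least $\Delta$ from the other side. Each set has at least $n/4$ members.

**Step 1: The losses.** Put $k=\max\{1,\lfloor m/2\rfloor\}$, so that $m\le3k$, and put $\sigma^2=1/(16k)$. Let $A\in\mathbb R^{k\times k}$ and $\delta\in\mathbb R^k$ have independent $N(0,\sigma^2)$ entries, conditioned on $\|A\|\le1$ and $\|\delta\|\le1$, respectively.

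A standard Gaussian $k\times k$ matrix has expected norm at most $2\sqrt k$ [20, Theorem 7.3.1]. By Markov's inequality, both conditioning events have probability at least $1/2$. The resulting bounds on the densities give, for differential entropy in nats,
$$h(A)\ge\frac{k^2}2\ln(2\pi\sigma^2)-\ln2,\qquad h(\delta)\ge\frac k2\ln(2\pi\sigma^2)-\ln2.\tag{7}$$

For $m=1$, set $E=A$ and $v=\delta$. Otherwise set
$$E=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad v=\begin{pmatrix}0\\\delta\end{pmatrix},$$
padded with zeros if $m$ is odd. Then $E$ is symmetric, $\|E\|\le1$, and $Ev$ is $A\delta$ padded with zeros.

Fix a smooth function $\phi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $R>0$, put $\psi(x)=\frac12\phi(\|x\|^2/R^2)\,x^\top Ex$. There is an absolute constant $C_1$ such that
$$\|\nabla\psi\|\le C_1R,\qquad\|\nabla^2\psi\|\le C_1,\qquad\nabla^2\psi\text{ is }(C_1/R)\text{-Lipschitz}.$$
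To see that $C_1$ does not depend on $m$, rescale to $R=1$. On $\|x\|\le2$, the functions $\|x\|^2$ and $x^\top Ex$ and all their derivatives are bounded by absolute constants. The chain and product rules then give the claim.

Divide time into *phases* of $3\ell_2$ rounds, each with a fresh $A$. Within a phase, $\alpha_t$ rises linearly from $0$ to $1$ in the first third, equals $1$ in the middle third, and returns to $0$ in the last third. Fill the middle third with tents $\omega_t$ of half-width $\ell_1$, each with a fresh $\delta$. Set $\omega_t=0$ elsewhere. With $\lambda=3\mu/2$, define
$$f_{i,t}(x)=\frac\lambda2\|x\|^2+\mathbf 1_{i\in\mathcal A}\,\varepsilon\alpha_t\psi(x)-\mathbf 1_{i\in\mathcal B}\,\omega_t\ell_1p\langle v,x\rangle,$$
$$\varepsilon=\min\Big\{\frac{c_1\mu}8,\frac\mu{2C_1},\frac{\sqrt{M\ell_2p}}{C_1}\Big\},\qquad R=\frac{\ell_2p}{C_1\varepsilon}.$$
The constant $c_1\in(0,1]$ is fixed in Step 3 and depends only on $\chi$.

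All local Hessians lie between $\mu I$ and $2\mu I$. Their Lipschitz constant is at most $(C_1\varepsilon)^2/(\ell_2p)\le M$. Gradients change by at most $C_1\varepsilon R/\ell_2=p$ per round on $\mathcal A$, and by at most $p$ on $\mathcal B$. So Assumptions 1–3 hold.

Fix a round $t$ with $\omega_t\ge1/2$. At least one sixth of the rounds of each phase are of this kind. Since $R\ge2\ell_2p/\mu$, the loss is quadratic on a ball of radius larger than $\ell_1p/\mu$. The minimizer of that quadratic has norm at most $\ell_1p/\mu$, so it is the global minimizer:
$$x_t^\star=\varrho\,(I+\eta E)^{-1}v,\qquad\varrho=\frac{|\mathcal B|\omega_t\ell_1p}{n\lambda}\ge\frac{\ell_1p}{12\mu},\qquad\eta=\frac{|\mathcal A|\varepsilon}{n\lambda}\in\Big[\frac\varepsilon{6\mu},\frac\varepsilon\mu\Big].\tag{8}$$

**Step 2: What crosses the cut.** Let $W$ consist of all coins and all random matrices and vectors other than the current $A$ and $\delta$. Let $\Pi$ be the bits that cross the cut before round $t$, and put $V=(W,\Pi)$.

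Given $W$, the two sides run a deterministic two-party protocol on the independent inputs $A$ and $\delta$. The inputs that produce a given transcript form a product set. Hence $A$ and $\delta$ remain independent given $V$. Left decisions are functions of $(A,V)$, and right decisions are functions of $(\delta,V)$. Therefore
$$\bar x_t=X_{\rm left}(A,V)+X_{\rm right}(\delta,V).\tag{9}$$

Every agent of $\mathcal A\cup\mathcal B$ is at distance at least $d$ from every endpoint of a cut edge. So, through the first $d$ rounds of the phase, the transcript is determined by $W$. At most $\max\{0,2\ell_2-d\}\le m^2/b$ further rounds precede $t$. They carry at most $2\chi(m^2+2)\le6\chi m^2$ bits across the cut.

Likewise, through the first $d$ rounds after the current tent begins, the transcript is determined by $(W,A)$. At most $6\chi m$ further bits cross before $t$. Consequently,
$$h(A\mid V)\ge h(A)-6\chi m^2\ln2,\qquad h(\delta\mid V)\ge h(\delta\mid V,A)\ge h(\delta)-6\chi m\ln2.\tag{10}$$

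**Step 3: The remaining uncertainty.** Let $\Sigma_\delta=\operatorname{Cov}(\delta\mid V)$. Let $\Sigma_A$ be the mean of the conditional covariance matrices of the $k$ rows of $A$.

Gaussians maximize entropy for a given covariance. With subadditivity of entropy over rows and concavity of $\ln\det$, this gives
$$h(\delta\mid V)\le\frac k2\,\mathbb E\ln\big(2\pi e(\det\Sigma_\delta)^{1/k}\big),\qquad h(A\mid V)\le\frac{k^2}2\,\mathbb E\ln\big(2\pi e(\det\Sigma_A)^{1/k}\big).$$
By (7), (10) and $m\le3k$, both $\mathbb E\ln(\det\Sigma_\delta)^{1/k}$ and $\mathbb E\ln(\det\Sigma_A)^{1/k}$ are at least $\ln(c/k)$.

The arithmetic–geometric mean inequality gives $\operatorname{tr}\Sigma_\delta\ge k(\det\Sigma_\delta)^{1/k}$ and $\operatorname{tr}(\Sigma_A\Sigma_\delta)\ge k(\det\Sigma_A\det\Sigma_\delta)^{1/k}$. By Jensen's inequality, there is $c_1\in(0,1]$, depending only on $\chi$, with
$$\mathbb E\operatorname{tr}\Sigma_\delta\ge c_1^2,\qquad k\,\mathbb E\operatorname{tr}(\Sigma_A\Sigma_\delta)\ge c_1^2.\tag{11}$$
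This argument did not use the value of $\varepsilon$, so the choice of $\varepsilon$ is not circular.

**Step 4: The network average.** Given $V$, draw independent copies $A'$ and $\delta'$ from the conditional laws of $A$ and $\delta$. For a function $F$ of the two inputs, write
$$\square F=F(A,\delta)-F(A',\delta)-F(A,\delta')+F(A',\delta').$$
By (9), $\square\bar x_t=0$. All four pairs have the same law given $V$, so
$$4\|\bar x_t-x_t^\star\|_{L^2}\ge\|\square x_t^\star\|_{L^2}.$$
Since $\eta\le1/2$, the matrix $(I+\eta E)^{-1}$ differs from $I-\eta E$ by at most $2\eta^2$ in norm. Hence (8) gives
$$\|\square x_t^\star\|\ge\varrho\big(\eta\|(A-A')(\delta-\delta')\|-8\eta^2\big).$$
Conditional independence and (11) give
$$\mathbb E\|(A-A')(\delta-\delta')\|^2=4k\,\mathbb E\operatorname{tr}(\Sigma_A\Sigma_\delta)\ge4c_1^2.$$
As $8\eta\le c_1$, we obtain $\|\bar x_t-x_t^\star\|_{L^2}\ge c_1\varrho\eta/4$. By strong convexity, the expected regret in round $t$ is at least
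$$\frac\mu{32}c_1^2\varrho^2\eta^2\ge c\,\frac{(\ell_1p)^2}\mu\min\Big\{1,\frac{M\ell_2p}{\mu^2}\Big\}.$$
Summing over these rounds proves the bound on $\rho$.

**Step 5: An individual agent.** Remove the term containing $\psi$, so that all losses are quadratic with Hessian $\lambda I$. Steps 2 and 3 still apply, and now $x_t^\star=\varrho v$. The decision of a fixed left agent $i$ is a function of $V$. By (11),
$$\mathbb E\|x_{i,t}-x_t^\star\|^2\ge\varrho^2\,\mathbb E\operatorname{tr}\Sigma_\delta\ge c\,(\ell_1p/\mu)^2.$$
Strong convexity and summation prove the bound on $\rho^{\rm ind}$. ∎
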